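# Sparse disjointed recovery on high-dimensional grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a line, a vector that is both sparse and disjointed requires, up to a constant, at least as many noninflating measurements as the better of the two structures requires alone. We ask whether this remains true on $k$-dimensional grids and show that it fails by an unbounded factor. We determine the minimal number of measurements, up to constants independent of $k$, for every separation and every sparsity up to a fraction $1/k$ of the packing limit. The largest factor gained by combining the two structures has order $k\ln\ln k/\ln^2k$. The main step is a sharp estimate for the number of packings of lattice cubes.

*Key words and phrases:* sparse vectors, disjointed vectors, simultaneous structures, compressive sensing, cube packings, supersaturation, graph containers.

## 1 Introduction and Main Result

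This note concerns vectors $\mathbf x\in\mathbb C^\Lambda$ indexed by a grid $\Lambda:=[\![1:L]\!]^k$ with $N:=L^k$ points. Fix an integer $d\ge1$. Points $u,v\in\Lambda$ are *close*, written $u\sim v$, if $\|u-v\|_\infty\le d$. A set is *$d$-disjointed* if no two distinct points of it are close. This is the usual notion of separation in multidimensional super-resolution and radar [7, 11]. A $d$-disjointed set with at most $s$ points is *admissible*, and $\mathcal N$ denotes the number of admissible sets. Throughout,
$$q:=d+1,\qquad L\ge kq,\qquad n:=N/q^k,\qquad 1\le s\le n,\qquad \lambda:=\ln(en/s).$$
The assumption on $L$ removes boundary effects: the largest disjointed sets have $\lceil L/q\rceil^k\in[n,en]$ points.

Fix $\kappa\ge3$. Let $m_{\sf spa\&dis}$ be the least $m$ for which there are a matrix $\mathbf A\in\mathbb C^{m\times N}$ and a map $\Delta:\mathbb C^m\to\mathbb C^\Lambda$ such that
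$$\|\mathbf{Ax}\|_2\le\|\mathbf x\|_2\qquad\text{and}\qquad\|\mathbf x-\Delta(\mathbf{Ax}+\mathbf e)\|_2\le\kappa\|\mathbf e\|_2\tag{1}$$
for all $\mathbf x$ with admissible support and all $\mathbf e\in\mathbb C^m$. Up to rescaling, these are the noninflating and robustness conditions of Foucart, Minner, and Needham [9]. The benchmarks for the two structures taken separately are
$$m_{\sf spa}:=s\ln(eN/s)=s(\lambda+k\ln q),\qquad m_{\sf dis}:=n.$$
The first is the classical order for sparse vectors. The second is the order for exact recovery of disjointed vectors from arbitrary linear measurements. Indeed, $n$ measurements are necessary by a dimension count, and two measurements per cell of side $q$ suffice.

For $k=1$, it was shown in [9] that $m_{\sf spa\&dis}\gtrsim\min\{m_{\sf spa},m_{\sf dis}\}$, so that combining the structures does not improve the order. The radar scenes behind that work have several coordinates, however, and it is natural to ask whether the conclusion depends on the dimension. The answer involves the function
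$$\Psi(t):=t\ln\Big(e+\frac kt\Big)+k\ln\Big(1+\frac{qt}{k}\Big).$$
Note that $\Psi(t)\ge t$, that $\Psi(t)$ increases, and that $\Psi(t)/t$ decreases. Below, $C,C_0,C_1$ are absolute constants, and $C$ may change from line to line. Constants hidden in $\asymp$ and $\gtrsim$ depend at most on $\kappa$.

**Theorem 1.** One has
$$s\,\Psi(\lambda)\lesssim m_{\sf spa\&dis}\le C\,s\,\Psi(\lambda+\ln k).$$
In particular, whenever $s\le n/k$,
$$m_{\sf spa\&dis}\asymp s\left[\lambda\ln\Big(e+\frac k\lambda\Big)+k\ln\Big(1+\frac{(d+1)\lambda}{k}\Big)\right].\tag{2}$$
The upper bound is achieved by Gaussian matrices. The same estimates hold for $\ln\mathcal N$.

For example, take $d=1$ and $s=\lfloor n/k\rfloor$ with $k\ge2$. Either structure alone requires on the order of $sk$ measurements, while both together require on the order of $s\ln^2k$. This is nearly the extreme case.

**Corollary 2.** As $k\to\infty$,
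$$\sup_{d,L,s}\frac{\min\{m_{\sf spa},m_{\sf dis}\}}{m_{\sf spa\&dis}}\asymp\frac{k\ln\ln k}{\ln^2k}.$$

*Proof.* Put $\Gamma:=\min\{\lambda+k\ln q,e^\lambda\}/\Psi(\lambda)$. By Theorem 1, the ratio is always $\lesssim\Gamma$, and it is $\asymp\Gamma$ when $s\le n/k$. The choice $q=\lceil\ln k\rceil$ and $s=\lfloor n/(k\ln q)\rfloor$ gives the lower estimate.

Conversely, if $\lambda\le\frac12\ln k$, then $\Gamma\le\sqrt k$. Otherwise, we have $\Gamma\le1+k\ln q/\Psi(\lambda)$ and $\Psi(\lambda)\gtrsim\ln^2k+k\ln(1+q/k)$. The first term settles the case $q\le\ln^3k$. The second gives $\Gamma\lesssim k/\ln^2k$ when $\ln^3k\le q\le k$, and $\Gamma\lesssim\ln k$ when $q\ge k$. □

The reason for the gain is that a point excludes up to $(2d+1)^k$ positions but occupies only $(d+1)^k$. Greedy placement is therefore guaranteed to succeed only up to $N/(2d+1)^k$ points. On a line this is a constant fraction of $n$. In high dimension it is an exponentially small fraction, and larger disjointed sets turn out to be scarce.

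For $k=1$, formula (2) reduces to $s\ln(eN/s)$. This agrees with the order $s\ln(e(N-d(s-1))/s)$ of [9] when $ds\le N/2$. The latter expression counts supports of size exactly $s$, whereas we also count smaller ones. For $n/k<s\le n$, our two bounds differ by a factor of order at most $1+\ln k$, and we do not close this gap. Corollary 2 covers that range as well.

Sparse disjointed recovery goes back to [13], with an extension to pulse streams in [12] and faster projection algorithms in [6, 17]. A general obstruction to combining structures by convex relaxation appears in [18]. It is known that $C(s+\ln\mathcal N)$ measurements suffice for any family of supports [3, 5]. In our range of parameters, however, we know of no earlier estimate of $\ln\mathcal N$ with smaller order than $s\ln(eN/s)$. The closest combinatorial results count error-correcting codes [2, 8] and partitions of the Boolean cube into subcubes [1]. As in [2, 8], we combine the algorithm of Kleitman and Winston [16] with a supersaturation estimate. The overlap counting used for codes does not by itself give (2) uniformly in $d$. The additional ingredient is Lemma 5.

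Section 2 proves the supersaturation estimate. Section 3 derives the upper bound and gives a recovery algorithm running in polynomial time for each fixed $k$. Section 4 proves the lower bound.

## 2 Preliminary Considerations on Close Points

For a nonempty $U\subseteq\Lambda$, let $\deg(U):=\max_{u\in U}|\{v\in U:v\sim u\}|$. This section is devoted to the following statement.

**Proposition 3.** If $J\ge1$ and $|U|\ge n\exp(C_0\Psi(J))$, then $\deg(U)\ge e^J|U|/n$.

We associate with $u\in\mathbb Z^k$ the cube $Q_u:=u+[\![0:d]\!]^k$. Two points are close exactly when their cubes meet, and
$$|Q_u\cap Q_v|=q^k\omega(u-v),\qquad\omega(z):=\prod_{i=1}^k\Big(1-\frac{|z_i|}q\Big)_+\le e^{-\|z\|_1/q}.$$
The cubes $Q_u$, $u\in\Lambda$, cover $(L+d)^k\le eN$ points. We also use the standard fact that, for real $0<a\le M$,
$$\text{a set of size at most }M\text{ has at most }(eM/a)^a\text{ subsets of size at most }a.\tag{3}$$

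Given $t\ge1$, a family $\mathcal D$ of subsets of $[\![1:k]\!]$ is called *$t$-rich* if $\ln|\mathcal D|>C_1t\,(q+\ln(e+k/t))$. The constant $C_1$ is fixed by the next lemma.

**Lemma 4.** Let $\mathcal D$ be $t$-rich and let $Z(\eta):=\sum_{D\in\mathcal D}\eta^{|D|}$. There exist $\eta,\theta>0$ such that
$$\theta\le\frac18,\qquad\eta\theta\le\frac1{8q},\qquad Z\big((1-\theta/2)\eta\big)\le e^{-t}Z(\eta).$$

*Proof.* Set $\eta_0:=1$, $\theta_j:=\frac18\min\{1,1/(q\eta_j)\}$, and $\eta_{j+1}:=(1-\theta_j/2)\eta_j$. The sequence $(\eta_j)$ decreases by $1/(16q)$ per step while it exceeds $1/q$, and by the factor $15/16$ afterwards. Hence $\eta_\ell\le t/k$ for some $\ell\le C(q+\ln(e+k/t))$, and then $Z(\eta_\ell)\le(1+t/k)^k\le e^t$. If no pair $(\eta_j,\theta_j)$ were suitable, we would have $|\mathcal D|=Z(1)\le e^{t(\ell+1)}$. This is impossible for $C_1$ large enough. □

A *$\delta$-cluster* is a nonempty set $K\subseteq\Lambda$ together with a center $c\in\mathbb Z^k$ such that
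$$\|u-c\|_\infty<q/2\quad\text{and}\quad\omega(u-c)\ge\delta\qquad\text{for all }u\in K.$$
Write $F^\pm(u):=\{i:\pm(u_i-c_i)>0\}$. The *upward profile* of the cluster is the family of all subsets of the sets $F^+(u)$, $u\in K$. The *downward profile* is defined likewise from $F^-$.

The kernel $\omega$ gives little weight to cubes that barely meet, although their base points are still close. The next lemma detects such pairs by placing mass on the thin parts of the cubes $Q_u$ that protrude from $Q_c$.

**Lemma 5.** Fix $\delta\in(0,1)$ and $t\ge1$. To each $\delta$-cluster with a $t$-rich upward profile, one can attach a probability measure $\nu$ on $K$ and a function $T\ge0$, supported on $\bigcup_{u\in K}Q_u$ and with $\sum_xT(x)\ge1/2$, so that any two such clusters, equal or not, satisfy
$$\langle T,T'\rangle\le16\,\delta^{-3}e^{-t}q^{-k}\,(\nu\otimes\nu')\{(u,v):u\sim v\}.\tag{4}$$
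By reflection, the same statement holds for downward profiles.

*Proof.* **Construction.** Let $\mathcal D$ be the upward profile and take $\eta,\theta$ from Lemma 4. For each $D\in\mathcal D$, fix $u(D)\in K$ with $D\subseteq F^+(u(D))$. We make the following random choices.

- Draw $D\in\mathcal D$ with probability $\eta^{|D|}/Z(\eta)$ and put $u:=u(D)$. Let $\nu$ be the law of $u$.
- Form $A\subseteq D$ by keeping each element independently with probability $\theta$. Then let $B$ be a uniformly random subset of $A$.
- Draw $y$ uniformly from $Q_u\cap Q_c$, independently of $(A,B)$ given $D$.

Let $y^A$ be the point obtained from $y$ by setting the $i$th coordinate to $c_i+q$ for each $i\in A$. Consider the pairwise disjoint boxes
$$R_A:=\prod_{i\in A}\{c_i+q\}\times\prod_{i\notin A}[\![c_i:c_i+d]\!],\qquad|R_A|=q^{k-|A|}.$$
Given $(D,A,B)$, the point $y^A$ is uniform on $R_A\cap Q_u$, which has at least $\delta|R_A|$ points. The same holds with $B$ in place of $A$. Let $T_0$ be the law of $y^A$.

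Put $h:=\lceil q/2\rceil$. The condition $\|u-c\|_\infty<q/2$ gives
$$u_i\le c_i+q-h\le u_i+d\qquad\text{for all }u\in K\text{ and all }i.\tag{5}$$
For $x\in R_A$ and $B\subseteq A$, let $\pi_Bx$ be the point obtained from $x$ by lowering the coordinates in $A\setminus B$ by $h$. Define
$$\mu(z):=\mathbb P(z\in Q_u),\qquad g_B(z):=\mathbb P(z\in Q_u\mid B).$$
A point $x\in R_A$ with $A\in\mathcal D$ is *good* if
$$2^{-|A|}\le4e^{-t}\qquad\text{and}\qquad g_B(\pi_Bx)\ge2^{-|A|}\delta/4\quad\text{for all }B\subseteq A.$$
Let $T$ equal $T_0$ at good points and $0$ elsewhere.

**Mass of $T$.** We have
$$\mathbb E\,2^{-|A|}=\mathbb P(B=\emptyset)=Z((1-\theta/2)\eta)/Z(\eta)\le e^{-t},$$
so the first condition fails for $y^A$ with probability at most $1/4$.

Next, $\mathbb P(y^B=z\mid B)\le g_B(z)/(\delta|R_B|)$ for $z\in R_B$, so $\mathbb E[1/g_B(y^B)]\le1/\delta$. The points $\pi_By^A$ and $y^B$ agree outside $A\setminus B$, hence (5) gives $g_B(\pi_By^A)\ge g_B(y^B)$. Therefore
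$$\mathbb E\Big[2^{-|A|}\sum_{B\subseteq A}\frac1{g_B(\pi_By^A)}\Big]\le\frac1\delta.$$
By Markov's inequality, the second condition also fails with probability at most $1/4$. Thus $\sum_xT(x)\ge1/2$.

**Pointwise bound.** Let $P_1$ and $P_2$ be the laws of $A$ and $B$. Let $Z_A(\xi)$ be the sum of $\xi^{|E|}$ over the sets $E$ disjoint from $A$ with $A\cup E\in\mathcal D$. Then
$$P_1(A)=\frac{(\eta\theta)^{|A|}Z_A((1-\theta)\eta)}{Z(\eta)},\qquad P_2(B)=\frac{(\eta\theta/2)^{|B|}Z_B((1-\theta/2)\eta)}{Z(\eta)}.$$
Since $\mathcal D$ is closed under taking subsets, $Z_A\le Z_B$ whenever $B\subseteq A$. In that case,
$$P_1(A)\le(\eta\theta)^{|A|-|B|}2^{|B|}P_2(B).$$
Given $D$, a prescribed value of $B$ has probability at most $(\theta/2)^{|B|}$, so that $P_2(B)g_B(z)\le(\theta/2)^{|B|}\mu(z)$. For a good $x\in R_A$ and any $B\subseteq A$, we obtain
$$\begin{aligned}q^kT(x)&\le\delta^{-1}q^{|A|}P_1(A)\le\delta^{-1}(q\eta\theta)^{|A|-|B|}(q\theta)^{|B|}\frac{\mu(\pi_Bx)}{g_B(\pi_Bx)}\\&\le4\delta^{-2}4^{-|A|}q^{|B|}\mu(\pi_Bx)\le16\,\delta^{-2}e^{-t}(q/2)^{|B|}\mu(\pi_Bx).\end{aligned}\tag{6}$$

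**Two clusters.** Primes refer to the second cluster. We have $\langle T,T'\rangle\le\mathbb E\,T(x')$, where $x':=(y')^{A'}$. Condition on $(D',A')$, put $v:=u'(D')$, and consider the box
$$W:=\prod_{i\in A'}\{c'_i+q\}\times\prod_{i\notin A'}[\![v_i:v_i+d]\!]\subseteq Q_v.$$
The point $x'$ is uniform on a subset of $W$ of size at least $\delta|W|$. The conditional expectation of $T(x')$ is therefore at most $\delta^{-1}$ times the mean of $T$ over $W$.

Let $I:=\{i:v_i>c_i+q-h\}$. For a good $x\in W\cap R_A$, apply (6) with $B:=A\cap I$. Each $i\in A\setminus B$ satisfies $v_i\le c_i+q-h\le x_i\le v_i+d$. Hence $\pi_Bx\in Q_v$, which implies $\mu(\pi_Bx)\le\nu\{u:u\sim v\}$. It follows that, for every $x\in W$,
$$T(x)\le16\,\delta^{-2}e^{-t}q^{-k}\,\nu\{u:u\sim v\}\prod_{i\in I}\phi_i(x_i),\qquad\phi_i(a):=\begin{cases}1,&a<c_i+q,\\q/2,&a=c_i+q,\\0,&a>c_i+q.\end{cases}$$
Under the uniform measure on $W$, the coordinates are independent. If $i\in I\setminus A'$, at most $h-1$ values of $x_i$ lie below $c_i+q$, so $\phi_i(x_i)$ has mean at most $(h-1+q/2)/q\le1$. If $i\in I\cap A'$, then (5) for the second cluster gives $x_i=c'_i+q\ge v_i+h>c_i+q$, so $\phi_i(x_i)=0$. The product thus has mean at most $1$, and averaging over $(D',A')$ yields (4). □

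*Proof of Proposition 3.* Suppose that $\deg(U)<e^J|U|/n$. Put $\delta:=e^{-4J}$, $t:=20J$, and $r:=\lfloor4qJ\rfloor$.

Let $U'\subseteq U$ satisfy $|U'|\ge|U|/2$. The Cauchy–Schwarz inequality applied to $\sum_{u\in U'}\mathbf 1_{Q_u}$ gives
$$\sum_{u,v\in U'}\omega(u-v)\ge\frac{|U'|^2}{en}.$$
So some $c\in U'$ has $\sum_{u\in U'}\omega(u-c)\ge|U|/(2en)$. The terms smaller than $\delta$ contribute at most $\delta\deg(U)\le|U|/(4en)$. Consequently,
$$K_0:=\{u\in U':\omega(u-c)\ge\delta\}\qquad\text{satisfies}\qquad|K_0|\ge\frac{e^{C_0\Psi(J)}}{4e}.\tag{7}$$
Every $u\in K_0$ has $\|u-c\|_1\le r$, so $|K_0|\le2^k\binom{k+r}k\le(2e(1+r/k))^k$. If $qJ\ge k$, this is at most $e^{C\Psi(J)}$, which contradicts (7) for large $C_0$. We may therefore assume that $qJ<k$, in which case
$$\Psi(J)\ge\tfrac12J\big(q+\ln(e+k/J)\big).\tag{8}$$

We now extract a rich cluster from $K_0$. Each $u\in K_0$ has at most $6J$ coordinates with $|u_i-c_i|\ge q/2$. By (3) and (8), the number of possibilities for these coordinates and their values is at most $(2eq(1+k/J))^{6J}\le e^{C\Psi(J)}$. Let $K$ be the set of points sharing the most frequent possibility, and reset those coordinates of $c$ to their common values. Then $(K,c)$ is a $\delta$-cluster, and still $\|u-c\|_1\le r$ on $K$.

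If $|F^+(u)|+|F^-(u)|=j$, these two sets determine $u$ up to $\binom rj\le2^r\le e^{C\Psi(J)}$ choices. One of the two profiles therefore has at least $e^{(C_0-C)\Psi(J)/2}$ members. By (8), it is $t$-rich for large $C_0$. In summary, every subset of $U$ with at least $|U|/2$ points supports a measure $\nu$ from Lemma 5, of upward or downward type.

Start with the zero measure $\sigma$ on $U$. While $U':=\{u\in U:\sigma(u)<1\}$ has at least $|U|/2$ points, choose such a $\nu$ supported on $U'$ and add to $\sigma$ the largest multiple of $\nu$ that keeps $\sigma\le1$ pointwise. Each step removes a point from $U'$, and the final mass of $\sigma$ is at least $|U|/2$. One of the two types carries mass at least $|U|/4$.

Normalize the coefficients of that type to form convex combinations $\bar\nu$ and $\bar T$. Then $\bar\nu\le4/|U|$ pointwise, and $\bar T$ has mass at least $1/2$ on at most $eN$ points. The Cauchy–Schwarz inequality and the bilinearity of (4) give
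$$\frac1{4eN}\le\langle\bar T,\bar T\rangle\le16\,e^{12J-20J}q^{-k}\,\frac{4\deg(U)}{|U|}\le\frac{64\,e^{-7J}}N.$$
This is false for $J\ge1$. □

## 3 Sufficient Number of Measurements

We first turn Proposition 3 into a count of supports.

**Theorem 6.** One has $\ln\mathcal N\le Cs\,\Psi(\lambda+\ln k)$.

*Proof.* If $q\ge k^2$, then $\ln(1+q\lambda/k)\ge\frac12\ln q$, and (3) gives $\ln\mathcal N\le s(\lambda+k\ln q)\le2s\Psi(\lambda)$. Assume now that $q<k^2$. Then $H:=\ln(N/n)=k\ln q$ satisfies $H\le k^2$. It also satisfies $H\le2\ln n$, because $n\ge k^k$. Put $J:=\lambda+4\ln k$ and $M:=n\exp(C_0\Psi(J))$.

Given an admissible set $S$, we run the algorithm of [16], starting from $U=\Lambda$ and $F=\emptyset$. While $|U|\ge M$, select the point $u\in U$ that is close to the most points of $U$, breaking ties by a fixed order. If $u\notin S$, delete $u$ from $U$. If $u\in S$, add $u$ to $F$ and delete from $U$ all points close to $u$.

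At termination, $F\subseteq S\subseteq F\cup U$ and $|U|<M$. The final $U$ is determined by the final $F$, since running the algorithm with $F$ in place of $S$ reproduces every step.

By Proposition 3, each addition to $F$ multiplies $|U|$ by at most $\exp(-e^J/n)$. As $|U|\ge n$ before the last addition,
$$|F|\le1+ne^{-J}H\le1+s/k^2.$$
By (3), the logarithm of the number of possible sets $F$ is at most
$$\ln(N+1)+\frac s{k^2}(\lambda+H+2\ln k)\le3\ln(en)+3s\lambda\le6s\lambda.$$
Given $F$, there are at most $(eM/s)^s$ possibilities for $S\setminus F$. Hence $\ln\mathcal N\le7s\lambda+C_0s\Psi(J)$, and $\Psi(J)\le4\Psi(\lambda+\ln k)$. □

The passage from counting to recovery follows [3, 5, 9]. Put $\varepsilon:=1/24$.

**Theorem 7.** Let $\mathbf A\in\mathbb R^{m\times N}$ have independent centered Gaussian entries of variance $1/m$, where $m\ge Cs\Psi(\lambda+\ln k)$. With probability at least $1-2e^{-m/C}$,
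$$\|\mathbf A_V^*\mathbf A_V-\mathbf I\|_{2\to2}\le\varepsilon\qquad\text{for every union }V\text{ of four admissible sets}.\tag{9}$$
On this event, a multiple of $\mathbf A$ satisfies (1) with $\kappa=3$ for a suitable $\Delta$.

*Proof.* For a fixed $V$, the inequality fails with probability at most $2\exp(C|V|-\varepsilon^2m/C)$, see [10, Theorem 9.9]. A union bound over at most $\mathcal N^4$ sets, combined with Theorem 6, gives (9).

Let $\widetilde{\mathbf A}:=\mathbf A/\sqrt{1+\varepsilon}$, which satisfies the first part of (1). Let $\Delta(\mathbf y)$ minimize $\|\mathbf y-\widetilde{\mathbf A}\mathbf z\|_2$ over the vectors $\mathbf z$ with admissible support. For $\mathbf y=\widetilde{\mathbf A}\mathbf x+\mathbf e$,
$$\sqrt{23/25}\,\|\mathbf x-\Delta(\mathbf y)\|_2\le\|\widetilde{\mathbf A}(\mathbf x-\Delta(\mathbf y))\|_2\le2\|\mathbf e\|_2.\qquad\square$$

The dynamic program of [9] relies on the order of the line. On grids, we can instead use iterative hard thresholding with approximate projections, as introduced by Hegde, Indyk, and Schmidt [14]. The exponent in the running time depends on $k$, but the constant in the number of measurements does not.

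**Proposition 8.** Assume (9), and let $\mathbf y=\mathbf{Ax}+\mathbf e$ where $\mathbf x$ has admissible support. Starting from $\mathbf x^0=\mathbf 0$, one can compute iterates with admissible supports such that
$$\|\mathbf x-\mathbf x^{j+1}\|_2\le\tfrac12\|\mathbf x-\mathbf x^j\|_2+24\|\mathbf e\|_2.$$
For fixed $k$, each iteration takes a number of arithmetic operations polynomial in $m$ and $N$.

*Proof.* We need two subroutines. The first, given $\mathbf b$, finds a union $\Omega$ of two admissible sets such that $\|\mathbf b_\Omega\|_2^2\ge(1-\varepsilon^2)\|\mathbf b_{\Omega'}\|_2^2$ for every such union $\Omega'$. It uses the shifting technique of [15].

Let $p:=k/\varepsilon^2$. For a residue $a$ modulo $p$, discard the points $u$ with $\lfloor u_i/q\rfloor\equiv a$ for some $i$. Each point is discarded for at most $k$ residues, so some residue costs at most a fraction $\varepsilon^2$ of the optimum. The remaining points form boxes, with no close pair across different boxes. Each box consists of at most $p^k$ cells of side at most $q$, so it contains at most $(N+1)^{p^k}$ disjointed sets. Enumerate the pairs of such sets in each box, combine the boxes by a dynamic program that records the two cardinalities, and keep the best residue.

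The second subroutine, given $\mathbf w$, considers the graph of distinct close pairs with vertex weights $|w_u|^2$. It computes in polynomial time a vertex cover of weight at most twice the minimum [4], and returns the vector $\mathbf P(\mathbf w)$ formed by the $s$ largest entries outside the cover. The complement of $\operatorname{supp}(\mathbf x)$ is a cover of weight at most $\|\mathbf w-\mathbf x\|_2^2$, and the thresholding discards at most this weight. Thus $\|\mathbf w-\mathbf P(\mathbf w)\|_2^2\le3\|\mathbf w-\mathbf x\|_2^2$, which implies $\|\mathbf x-\mathbf P(\mathbf w)\|_2\le3\|\mathbf x-\mathbf w\|_2$.

Now set $\mathbf b:=\mathbf A^*(\mathbf y-\mathbf{Ax}^j)$ and $\mathbf x^{j+1}:=\mathbf P(\mathbf x^j+\mathbf b_\Omega)$. Let $\mathbf r:=\mathbf x-\mathbf x^j$ have support $\Omega'$. By (9),
$$\|\mathbf r-\mathbf b_{\Omega\cup\Omega'}\|_2\le\rho:=\varepsilon\|\mathbf r\|_2+2\|\mathbf e\|_2.$$
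The choice of $\Omega$ gives $\|\mathbf b_{\Omega'\setminus\Omega}\|_2\le\|\mathbf b_{\Omega\setminus\Omega'}\|_2+\varepsilon\|\mathbf b_{\Omega'}\|_2\le3\rho$. Hence $\|\mathbf r-\mathbf b_\Omega\|_2\le4\rho$, and so $\|\mathbf x-\mathbf x^{j+1}\|_2\le12\rho$. □

## 4 Necessary Number of Measurements

The two terms of $\Psi$ correspond to two ways of perturbing a lattice. Each point can be displaced in a few directions of its own, or the lattice can be stretched so that all points have room to move in common directions.

**Lemma 9.** There is a nonempty $U\subseteq\Lambda$ with
$$\frac{|U|}{\deg(U)}\ge\frac s{50}\qquad\text{and}\qquad\ln\frac{|U|}s\ge\frac{\Psi(\lambda)}6-3.$$

*Proof.* Recall that $ne^{-\lambda}=s/e$. If $\lambda\ge k$, take $U=\Lambda$. Then $|U|/\deg(U)\ge n2^{-k}\ge s/e$ and $\ln(|U|/s)=\lambda+k\ln q-1$, while $\Psi(\lambda)\le3\lambda+k\ln q$.

Assume now that $\lambda<k$. Then $k\ge2$ and $(1-1/k)^k\ge1/4$. We give one construction for each term of $\Psi$.

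For the first term, let $j:=\lceil\lambda/2\rceil\le\lambda$ and $a:=\lfloor L/q\rfloor$, so that $a^k\ge n/4$. Take
$$U:=\{\mathbf 1+qz+\mathbf 1_F:\ z\in[\![0:a-1]\!]^k,\ F\subseteq[\![1:k]\!],\ |F|=j\},$$
which has $a^k\binom kj$ points. Fix $(z,F)$ and $F'$. If the point indexed by $(z',F')$ is close to the one indexed by $(z,F)$, then $z'_i=z_i$ outside $F\cup F'$, and each remaining $z'_i$ has at most two possible values. Therefore $\deg(U)\le4^j\binom kj\le4e^\lambda\binom kj$, and $|U|/\deg(U)\ge s/(16e)\ge s/50$. Moreover,
$$\ln\frac{|U|}s\ge\lambda+j\ln\frac kj-\ln(4e)\ge\frac\lambda2\ln\Big(e+\frac k\lambda\Big)-3.$$

For the second term, given an integer $1\le w\le q+1$, let $X_w\subseteq[\![1:L]\!]$ consist of as many runs of $w$ consecutive integers as possible, separated by gaps of $d$ integers. The number of runs is
$$\Big\lfloor\frac{L+q-1}{q+w-1}\Big\rfloor\ge\frac{L-w+1}{q+w-1}\ge\frac Lq\Big(1-\frac1k\Big)e^{-(w-1)/q}.$$
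Choose $(j,w):=(\lfloor q\lambda\rfloor,2)$ if $q\lambda\le k$, and $(j,w):=(k,1+\lfloor q\lambda/k\rfloor)$ otherwise. In both cases, $j(w-1)\le q\lambda$ and $j\ln w\ge\frac k3\ln(1+q\lambda/k)$. The set $U:=X_w^j\times X_1^{k-j}$ satisfies $\deg(U)\le w^j$ and $|U|\ge w^jne^{-\lambda}/4=w^js/(4e)$. Thus $|U|/\deg(U)\ge s/50$ and
$$\ln\frac{|U|}s\ge\frac k3\ln\Big(1+\frac{q\lambda}k\Big)-3.$$
The larger of the two sets has the required properties. □

We finish with a greedy selection and the volume comparison of [9, Theorem 8].

**Theorem 10.** If (1) holds, then $m\ge s\Psi(\lambda)/(C\ln(1+2\kappa))$. Moreover, $\ln\mathcal N\ge s\Psi(\lambda)/C$.

*Proof.* An admissible set of size $s$ exists, so $m\ge s$ and $\mathcal N\ge2^s$. We may therefore assume that $\Psi(\lambda)\ge72$.

Take $U$ from Lemma 9 and put $r:=\lceil s/100\rceil$. Since $(r-1)\deg(U)\le|U|/2$, there are at least $(|U|/2)^r$ ordered $r$-tuples of points of $U$ with no two entries close. At most $2^r(r|U|)^{r/2}$ of them have $r/2$ or more entries in a given set of size $r$. Greedy selection produces admissible sets $S_1,\dots,S_P$ of size $r$, with pairwise intersections smaller than $r/2$, such that
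$$\ln P\ge\frac r2\ln\frac{|U|}{16r}\ge\frac r2\Big(\frac{\Psi(\lambda)}6-6\Big)\ge\frac{s\Psi(\lambda)}{2400}.$$
This proves the bound on $\mathcal N$.

The unit vectors $\mathbf x^i:=\mathbf 1_{S_i}/\sqrt r$ are at mutual distances greater than $1$. By robustness, the balls of radius $1/(2\kappa)$ around the points $\mathbf{Ax}^i$ are disjoint, since a common point of two balls would be decoded to within $1/2$ of two different vectors $\mathbf x^i$. By the noninflating condition, these balls lie in the ball of radius $1+1/(2\kappa)$ around the origin of $\mathbb C^m$. Comparing volumes gives $P\le(1+2\kappa)^{2m}$, which yields the bound on $m$. □

Theorems 6, 7, and 10 together prove Theorem 1, since $s\le n/k$ implies $\Psi(\lambda+\ln k)\le\Psi(2\lambda)\le2\Psi(\lambda)$.
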